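\documentclass[11pt]{amsart}
\usepackage{geometry}
\usepackage{amssymb,amsthm,amsmath}
\usepackage{mathptmx}

\newcommand{\mb}{\mathbf}
\newcommand{\kopt}{k_{\mathrm{opt}}}
\newcommand{\alphamin}{\alpha_{\mathrm{min}}}
\newcommand{\ba}{\bar{\alpha}}
\newcommand{\bU}{\bar{U}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\begin{document}
\title[Convergence of the Minimizer of the Expected UPRE Function]{A Short Proof of Convergence for the Tikhonov Parameter that Minimizes the Expected UPRE Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When Tikhonov regularization is applied to a truncated singular value decomposition, the parameter selected by the unbiased predictive risk estimator (UPRE) depends on the number of terms retained. Renaut, Helmstetter and Vatankhah studied this dependence for data whose leading coefficients are a power of the singular values and whose remaining coefficients are noise. Assuming a unique minimum, they concluded that, on average, the parameter exceeds an explicit bound and increases to its final value. Their argument concerns the minimizer of the expected UPRE function. For this minimizer, and the same data model, we prove their result in a few lines, with no second derivatives, bounding functions or uniqueness hypothesis. A separate short argument shows that the expected function always has a unique minimum in this model, and yields a rate of convergence. Two examples show that the average must be taken in this way: the expected value of the random UPRE minimizer can decrease when a term is added.
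\end{abstract}
\keywords{Inverse problems, Tikhonov regularization, unbiased predictive risk estimation, truncated singular value decomposition}
\maketitle

\section{Introduction}\label{sec:intro}
Let $A\in\mathbb{R}^{m\times n}$ be ill-conditioned, and let $\mb b=\mb b_{\text{true}}+\boldsymbol\eta$ be data contaminated by white noise of known variance $\sigma^2>0$. Tikhonov regularization replaces the system $A\mb x\approx\mb b$ by the minimization of $\|A\mb x-\mb b\|_2^2+\alpha^2\|\mb x\|_2^2$. Denote the singular triplets of $A$ by $(\sigma_i,\mb u_i,\mb v_i)$, scaled so that $1=\sigma_1\ge\dots\ge\sigma_r>0$ with $r$ the numerical rank, and put $s_i=\mb u_i^T\mb b$. The truncated singular value decomposition (TSVD) with $k\le r$ terms gives the regularized solution
\[
\mb x_k(\alpha)=\sum_{i=1}^k\gamma_i(\alpha)\frac{s_i}{\sigma_i}\mb v_i,\qquad \gamma_i(\alpha)=\frac{\sigma_i^2}{\sigma_i^2+\alpha^2}.
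\]
One standard choice of $\alpha$ is the minimizer of the unbiased predictive risk estimator (UPRE), \cite{Stein,Vogel}. For a large problem only $k\ll r$ triplets are available, so it matters how this choice varies with $k$.

This question was studied for generalized cross validation in \cite{Fenu}, and for the UPRE by Renaut, Helmstetter and Vatankhah \cite{RHV}. The main result of the latter, \cite[Theorems 3.1 and 3.2]{RHV}, is that once the TSVD reaches the noise the parameter is, on average, bounded below and increasing to its final value. Its proof rests on four propositions and a corollary, which compute first and second derivatives, order them with respect to $k$, and enclose them between those of two auxiliary functions. We know of no other proof.

For the untruncated problem, the minimizer of the predictive risk is bounded from both sides in \cite[Lemma 1]{Lucka}, and the lower bound in Theorem~\ref{thm:main} below is of the same form. Uniqueness of the minimizer is proved at small noise levels for a surrogate of the risk in \cite{BJ}. In \cite{TA} the stationarity condition for the risk is written as a fixed point equation, which is shown to be contractive for small noise and to have several solutions in some other cases.

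\textit{Overview of main contributions.}
We use the data model of \cite{RHV}, stated as Assumptions~\ref{a1} and \ref{a2}. Theorem~\ref{thm:main} gives the lower bound and the monotone convergence for the minimizer of the expected UPRE function. The point of the proof is that each noise term adds $\sigma^2(1+\gamma_i^2)$ to this function, and adding a decreasing function can only move a minimizer to the right. This comparison is familiar from monotone comparative statics, where it is due to Topkis \cite{Topkis} and, in strict form, to Edlin and Shannon \cite{ES}. We prove it directly, and no result of \cite{RHV} is used.

The other results are not needed for that proof. Theorem~\ref{thm:unique} shows that, for the expected function, the uniqueness assumed in \cite{RHV} follows from the data model, and Corollary~\ref{cor:rate} gives a rate. Propositions~\ref{prop:bounded} and \ref{prop:gauss} concern the wording of \cite[Theorem 3.2]{RHV}, whose notation suggests the expectation of the minimizer instead of the minimizer of the expectation. They show that monotonicity is false under that reading.

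Section~\ref{sec:motivation} sets out the model and the statement to be proved, and Section~\ref{sec:theory} contains the proofs. Consequences for the truncation index, and the two counterexamples, are in Section~\ref{sec:practice}. We conclude in Section~\ref{sec:conclusions}.

\section{Motivating Results}\label{sec:motivation}
\subsection{Decay of the Coefficients and Noise Contamination}
Following \cite{Hansen,RHV}, an index $\ell$, $1\le\ell<r$, separates the coefficients that carry signal from those that do not.

\begin{assumption}[Decay Rate]\label{a1}
For $i\le\ell$ the $s_i$ are deterministic and $s_i^2=\sigma_i^{2(1+\nu)}>\sigma^2$, where $\nu>0$ is fixed.
\end{assumption}

\begin{assumption}[Noise in Coefficients]\label{a2}
For $i>\ell$ we have $E(s_i^2)=\sigma^2$. The noise level satisfies $\sigma_{\ell+1}<\sigma$.
\end{assumption}

These are Assumptions 1 and 2 of \cite{RHV}, together with the standing condition $\sigma_{\ell+1}<\sigma$ of \cite[\S2.3]{RHV}. There $0<\nu<1$; allowing every $\nu>0$ also covers the faster decay of \cite[Corollary 3.3]{RHV}. We require no decay law for the $\sigma_i$, and neither independence nor normality of the noise. Since $\sigma^2<s_1^2=1$, we may define
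\[
\alphamin=\frac{\sigma_{\ell+1}}{\sqrt{1-\sigma_{\ell+1}^2}}.
\]

\subsection{Regularization Parameter Estimation}\label{sec:statement}
Let $\phi_i=1-\gamma_i$. For $\alpha>0$ we have $0<\phi_i<1$, $\sigma_i^2\phi_i=\alpha^2\gamma_i$ and $\phi_i'=-\gamma_i'>0$, where a prime denotes $d/d\alpha$. With constants omitted as in \cite{RHV}, the UPRE function for $k$ terms and its derivative are
\begin{equation}\label{upre}
U_k(\alpha)=\sum_{i=1}^k\left(s_i^2\phi_i^2+2\sigma^2\gamma_i\right),\qquad
U_k'(\alpha)=2\sum_{i=1}^k\phi_i'\left(s_i^2\phi_i-\sigma^2\right).
\end{equation}
The same formulas with $E(s_i^2)$ in place of $s_i^2$ hold for the expected function $\bU_k=E(U_k)$. We write $\alpha_k$ for a minimizer of $U_k$, and $\ba_k$ for a minimizer of $\bU_k$.

Theorems 3.1 and 3.2 of \cite{RHV} make the following assertions for $k>\ell$, the last two under the hypothesis that the minimizers are unique within $(\alphamin,1)$.
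\begin{enumerate}
\item[(i)] The parameter for $k$ terms exceeds that for $\ell$ terms, which exceeds $\alphamin$.
\item[(ii)] On average the parameters increase with $k$, and tend to $\alpha_{\kopt}$ as $k\to r$.
\item[(iii)] The minimum values increase with $k$.
\end{enumerate}
The proofs of (i) and (ii) in \cite{RHV} locate the zeros of $E(U_k')=\bU_k'$. We therefore take these to be assertions about $\ba_k$, although the average is written there as $E(\alpha_k)$. Section~\ref{sec:random} shows that this distinction is necessary. Assertion (iii) will be proved both for $\bU_k$ and for every realization of $U_k$. Finally, $r$ is finite, so the limit in (ii) is the last term of the sequence. This identifies $\alpha_{\kopt}$ with $\ba_r$, and what has to be proved is the monotone approach from below. Stopping at an earlier index is discussed in Section~\ref{sec:rate}.

\section{Theoretical Results}\label{sec:theory}
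\subsection{Convergence of $\{\ba_k\}$}
\begin{theorem}\label{thm:main}
Let Assumptions~\ref{a1} and \ref{a2} hold and let $\ell\le j<k\le r$. If $\ba_j$ and $\ba_k$ are any minimizers of $\bU_j$ and $\bU_k$ over an open interval $I\subseteq(0,\infty)$, then
\[
\alphamin<\frac{\sigma}{\sqrt{1-\sigma^2}}\le\ba_j<\ba_k\qquad\text{and}\qquad \bU_j(\ba_j)<\bU_k(\ba_k).
\]
Also $U_j(\alpha_j)<U_k(\alpha_k)$ for every realization of the data, whenever $\alpha_j$ and $\alpha_k$ minimize $U_j$ and $U_k$ over a common interval.
\end{theorem}

\begin{proof}
\emph{Monotonicity.} Since $\phi_i^2+2\gamma_i=1+\gamma_i^2$, Assumption~\ref{a2} gives
\[
\bU_k=\bU_j+h,\qquad h=\sigma^2\sum_{i=j+1}^k(1+\gamma_i^2),\qquad h'<0.
\]
If $\alpha\in I$ and $\alpha<\ba_j$, then $\bU_j(\alpha)\ge\bU_j(\ba_j)$ and $h(\alpha)>h(\ba_j)$, so $\alpha$ does not minimize $\bU_k$. Nor does $\ba_j$, because $\bU_k'(\ba_j)=h'(\ba_j)<0$. Hence $\ba_k>\ba_j$.

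\emph{Lower bound.} At $\alpha=\ba_j$ we have $\bU_j'=0$, so by \eqref{upre} some $i$ satisfies $E(s_i^2)\phi_i\ge\sigma^2$. As $\phi_i<1$, this forces $i\le\ell$, and Assumption~\ref{a1} gives
\[
\sigma^2\le\sigma_i^2\phi_i=\alpha^2\gamma_i\le\alpha^2\gamma_1=\frac{\alpha^2}{1+\alpha^2}.
\]
Thus $\ba_j^2\ge\sigma^2/(1-\sigma^2)$, which exceeds $\alphamin^2$ because $\sigma>\sigma_{\ell+1}$.

\emph{Minimum values.} Every term of $U_k$ is positive, so $U_j(\alpha_j)\le U_j(\alpha_k)<U_k(\alpha_k)$. The same holds for the expected functions.
\end{proof}

Taking $I=(\alphamin,1)$ gives (ii) and (iii), that is, the convergence theorem \cite[Theorem 3.2]{RHV}. Taking $j=\ell$ gives (i). The lower bound step shortens the termwise sign test in \cite[Proposition 3.5]{RHV}, which is applied there to an auxiliary bounding function for $U_\ell$.

\subsection{Uniqueness of the Minimum}
Uniqueness is left as a hypothesis in \cite{RHV}, where Remark 3.4 suggests that a proof would involve integral approximations depending on the decay rate of the $\sigma_i$. For $\bU_k$ there is an elementary argument. We write the stationarity condition as a ratio of weighted sums, as in \cite{TA}, and use the symmetrization that proves Chebyshev's sum inequality. For another use of that inequality in ridge regression, see \cite[Appendix D]{PDT}.

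\begin{theorem}\label{thm:unique}
Let Assumptions~\ref{a1} and \ref{a2} hold and let $\ell\le k\le r$. Then $\bU_k$ has exactly one stationary point $\ba_k$ in $(0,\infty)$, with $\bU_k'<0$ to its left and $\bU_k'>0$ to its right. Consequently
\begin{equation}\label{chain}
\alphamin<\ba_\ell<\ba_{\ell+1}<\dots<\ba_r.
\end{equation}
\end{theorem}

\begin{proof}
Put
\[
c_i=\frac{E(s_i^2)-\sigma^2}{\sigma_i^2},\quad w_i=\frac{\sigma_i^4}{(\sigma_i^2+\alpha^2)^3},\quad W_k=\sum_{i=1}^kw_i,\quad M_k=\frac{1}{W_k}\sum_{i=1}^kw_ic_i.
\]
Since $E(s_i^2)\phi_i-\sigma^2=\gamma_i(\alpha^2c_i-\sigma^2)$ and $\phi_i'\gamma_i=2\alpha w_i$, \eqref{upre} becomes
\begin{equation}\label{mean}
\bU_k'=4\alpha\sum_{i=1}^kw_i(\alpha^2c_i-\sigma^2)=4\alpha W_k\left(\alpha^2M_k-\sigma^2\right).
\end{equation}
For $i\le\ell$ we have $c_i=\sigma_i^{2\nu}-\sigma^2/\sigma_i^2>0$, and $c_i=0$ for $i>\ell$. Thus $c_i$ is nonincreasing in $i$. So is $w_i'/w_i=-6\alpha/(\sigma_i^2+\alpha^2)$, and the quotient rule gives
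\[
W_k^2M_k'=\sum_{1\le i<j\le k}w_iw_j(c_i-c_j)\left(\frac{w_i'}{w_i}-\frac{w_j'}{w_j}\right)\ge0.
\]
Because also $0<M_k\le c_1$, the function $\alpha^2M_k$ increases strictly from $0$ to $\infty$. By \eqref{mean}, $\bU_k'$ has a single zero and the stated signs. Theorem~\ref{thm:main} with $I=(0,\infty)$ now gives \eqref{chain}.
\end{proof}

\begin{remark}
The minimizers in (i) therefore exist, and it makes no difference whether local or global minima are meant. If $\alphamin<1$ and the search is confined to $[\alphamin,1]$, the minimizer of $\bU_k$ is $\min\{\ba_k,1\}$. This is nondecreasing in $k$ even when the upper end point is reached.
\end{remark}

\section{Practical Application}\label{sec:practice}
\subsection{Choice of the Truncation Index}\label{sec:rate}
The algorithm in \cite{RHV} stops at an index $\kopt\le r$ at which the parameter has stabilized. For any fixed $\kopt>\ell$, \eqref{chain} shows that the $\ba_k$, $\ell\le k\le\kopt$, increase to $\ba_{\kopt}\le\ba_r$. The remaining gap is controlled by the singular values alone.

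\begin{corollary}\label{cor:rate}
Let Assumptions~\ref{a1} and \ref{a2} hold and let $\ell<k<r$. The minimizers in Theorem~\ref{thm:unique} satisfy
\[
0<\frac{\ba_r^2}{\ba_k^2}-1\le 8\,\frac{\sum_{i=k+1}^r\sigma_i^4}{\sum_{i=\ell+1}^k\sigma_i^4}.
\]
\end{corollary}

\begin{proof}
By \eqref{mean}, $\ba_k^2M_k(\ba_k)=\sigma^2=\ba_r^2M_r(\ba_r)$. Moreover $M_r$ is nondecreasing and $W_kM_k=W_rM_r$. Hence
\[
1<\frac{\ba_r^2}{\ba_k^2}=\frac{M_k(\ba_k)}{M_r(\ba_r)}\le\frac{M_k(\ba_k)}{M_r(\ba_k)}=\frac{W_r(\ba_k)}{W_k(\ba_k)}\le1+\frac{\sum_{i=k+1}^rw_i(\ba_k)}{\sum_{i=\ell+1}^kw_i(\ba_k)}.
\]
For $i>\ell$ we have $\sigma_i<\ba_k$, and so $\sigma_i^4/8\le\ba_k^6\,w_i(\ba_k)\le\sigma_i^4$.
\end{proof}

For severe decay, $\sigma_i=\tau^{1-i}$ with $\tau>1$, the bound is at most $8/(\tau^{4(k-\ell)}-1)$. For mild or moderate decay, $\sigma_i=i^{-\tau}$ with $\tau\ge1/2$, it is at most $8(\ell+1)^{4\tau}k^{1-4\tau}/(4\tau-1)$. Neither estimate depends on $r$.

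\subsection{Parameters Computed from Noisy Data}\label{sec:random}
We now show that $\ba_k$ cannot be replaced by $E(\alpha_k)$ in (ii). Here $\alpha_k$ is the smallest minimizer of $U_k$ on $[\alphamin,1]$. Both examples have
\[
\ell=1,\qquad r=3,\qquad s_1=1,\qquad \sigma=1/2,
\]
and satisfy Assumptions~\ref{a1} and \ref{a2}. The first also has the severe decay rate, with $\tau=q^{-1/2}$, and satisfies the uniqueness hypothesis of \cite{RHV} for every realization.

\begin{prop}\label{prop:bounded}
Let $\sigma_2^2=q$, $\sigma_3^2=q^2$, $s_2^2=\sigma^2$ and $s_3^2=\sigma^2(1+\xi)$, where $\xi=\pm1$ with equal probability. For all sufficiently small $q>0$, each of $U_2$ and $U_3$ has exactly one stationary point in $[\alphamin,1]$, this point is interior and is the minimizer, and $E(\alpha_3)<E(\alpha_2)$.
\end{prop}

\begin{proof}
Write $t=\alpha^2$. From \eqref{upre},
\[
\frac{U_2'}{\alpha}=g_q(t):=\frac{3t-1}{(1+t)^3}-\frac{q^2}{(q+t)^3},\qquad
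\frac{U_3'}{\alpha}=g_q(t)+\frac{q^2(\xi t-q^2)}{(q^2+t)^3}.
\]
Note that $\alphamin^2>q$. For $q\le t\le1/8$ both expressions are negative, since
\[
\frac{q^2}{(q+t)^3}\ge\frac{q^2}{8t^3}\ge\frac{q^2}{t^2}\ge\frac{q^2(\xi t-q^2)}{(q^2+t)^3}.
\]
On $1/8\le t\le1$ both converge in $C^1$, as $q\to0$, to $(3t-1)/(1+t)^3$, whose only zero is a simple one at $t=1/3$. This proves the claims about stationary points, and shows that $\alpha_2,\alpha_3\to a:=1/\sqrt3$.

Define $H_q(\alpha)=\left((q^2+t)^3g_q(t)-q^4\right)/t$, which is smooth in $(q,\alpha)$ near $(0,a)$. The stationarity conditions read
\[
H_q(\alpha_2)=-q^4/\alpha_2^2,\qquad H_q(\alpha_3)=-\xi q^2.
\]
From $H_0(\alpha)=\alpha^4(3\alpha^2-1)/(1+\alpha^2)^3$ we find $H_0(a)=0$, $H_0'(a)=3\sqrt3/32$ and $H_0''(a)=27/16$. Hence $H_q$ has a local inverse $K_q(y)$, smooth in $(q,y)$ near $(0,0)$, with $K_0'(0)>0$ and
\[
K_0''(0)=-\frac{H_0''(a)}{H_0'(a)^2}\,K_0'(0)=-64K_0'(0).
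\]
Since $\alpha_2$ is deterministic and $1/\alpha_2^2\to3$, Taylor expansion in $y$ gives
\begin{align*}
E(\alpha_3)-E(\alpha_2)&=\tfrac12\left(K_q(q^2)+K_q(-q^2)\right)-K_q(-q^4/\alpha_2^2)\\
&=\left(\tfrac12K_0''(0)+3K_0'(0)+o(1)\right)q^4=\left(-29K_0'(0)+o(1)\right)q^4,
\end{align*}
which is negative for small $q$.
\end{proof}

For Gaussian noise the minimizers $\alpha_k$, $k>\ell$, cannot be almost surely interior. Indeed, \eqref{upre} shows that $U_k'>0$ on $[\alphamin,1]$ once $s_k^2$ is large enough, so $\alpha_k=\alphamin$ with positive probability. In particular, (i) does not hold for each realization. If the hypothesis of an interior minimizer is dropped, $E(\alpha_k)$ can again decrease.

\begin{prop}\label{prop:gauss}
Let $\sigma_2=\sigma_3=\epsilon$, and let $s_2$ and $s_3$ be independent $\mathcal{N}(0,\sigma^2)$ variables. Then $E(\alpha_3)<E(\alpha_2)$ for all sufficiently small $\epsilon>0$.
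\end{prop}

\begin{proof}
For $k=2,3$ put $d=k-1$ and define $x$ by $\sum_{i=2}^ks_i^2=d\sigma^2(1+x)$, so that $d(1+x)\sim\chi_d^2$. Up to a term independent of $\alpha$, $U_k$ equals
\[
\left(\phi_1-\tfrac14\right)^2+\tfrac d4\left((1+x)\gamma_2^2-2x\gamma_2\right).
\]
Fix $x$ and let $\epsilon\to0$. On $[\sqrt\epsilon,1]$ we have $\gamma_2\le\epsilon$, so the minimum there tends to $0$ and its location tends to $1/\sqrt3$. On $[\alphamin,\sqrt\epsilon]$ we have $\phi_1\le\epsilon$, and the range of $\gamma_2$ tends to $[0,1/2]$. The minimum there tends to $1/16+d\mu(x)/4$, where
\[
\mu(x)=\min_{0\le\gamma\le1/2}\left((1+x)\gamma^2-2x\gamma\right)=
\begin{cases}0,&-1\le x\le0,\\ -x^2/(1+x),&0\le x\le1,\\ (1-3x)/4,&x\ge1.\end{cases}
\]
This limit is positive for $x<x_d$ and negative for $x>x_d$, with $x_1=(1+\sqrt{17})/8$ and $x_2=(1+\sqrt{33})/16$. Thus $\alpha_k\to1/\sqrt3$ in the first case and $\alpha_k\to0$ in the second. By bounded convergence,
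\[
\sqrt3\,E(\alpha_2)\to P(\chi_1^2<1+x_1)>0.79,\qquad \sqrt3\,E(\alpha_3)\to1-e^{-(1+x_2)}<0.76.\qedhere
\]
\end{proof}

\begin{remark}
A weaker form of monotonicity does hold for the computed parameters. If $s_{k+1}^2\le\sigma^2$, then $U_{k+1}-U_k$ is strictly decreasing by \eqref{upre}, and the comparison in the proof of Theorem~\ref{thm:main} gives $\alpha_{k+1}\ge\alpha_k$. When $s_{k+1}\sim\mathcal{N}(0,\sigma^2)$, it follows that $P(\alpha_{k+1}\ge\alpha_k)\ge P(\chi_1^2\le1)>0.68$.
\end{remark}

\section{Conclusions}\label{sec:conclusions}
Under Assumptions~\ref{a1} and \ref{a2}, the minimizer of the expected UPRE function increases with $k\ge\ell$ because every noise term contributes a decreasing function of $\alpha$. Its lower bound follows from the sign of a single term of the derivative. These two observations replace the second derivative analysis and the bounding functions of \cite{RHV}. The same assumptions make the minimizer unique and bound its relative distance from the untruncated value by the tail of $\sum\sigma_i^4$. They do not make the mean of the random minimizer monotone, and we have not determined which further conditions on the spectrum would do so.

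\begin{thebibliography}{99}
\bibitem{BJ} F.~Benvenuto and B.~Jin, \emph{A parameter choice rule for Tikhonov regularization based on predictive risk}, arXiv:1912.13004.

\bibitem{ES} A.~S. Edlin and C.~Shannon, \emph{Strict monotonicity in comparative statics}, J. Econom. Theory, 81 (1998), pp.~201--219.

\bibitem{Fenu} C.~Fenu, L.~Reichel, G.~Rodriguez, and H.~Sadok, \emph{GCV for Tikhonov regularization by partial SVD}, BIT, 57 (2017), pp.~1019--1039.

\bibitem{Hansen} P.~C. Hansen, \emph{Rank-Deficient and Discrete Ill-Posed Problems}, SIAM, Philadelphia, 1998.

\bibitem{Lucka} F.~Lucka, K.~Proksch, C.~Brune, N.~Bissantz, M.~Burger, H.~Dette, and F.~W\"ubbeling, \emph{Risk estimators for choosing regularization parameters in ill-posed problems -- properties and limitations}, Inverse Probl. Imaging, 12 (2018), pp.~1121--1155. Numbering as in arXiv:1701.04970.

\bibitem{PDT} P.~Patil, J.-H. Du, and R.~J. Tibshirani, \emph{Optimal ridge regularization for out-of-distribution prediction}, arXiv:2404.01233.

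\bibitem{RHV} R.~A. Renaut, A.~W. Helmstetter, and S.~Vatankhah, \emph{Unbiased predictive risk estimation of the Tikhonov regularization parameter: convergence with increasing rank approximations of the singular value decomposition}, BIT, 59 (2019), doi:10.1007/s10543-019-00762-7. Numbering as in arXiv:1809.00249.

\bibitem{Stein} C.~M. Stein, \emph{Estimation of the mean of a multivariate normal distribution}, Ann. Statist., 9 (1981), pp.~1135--1151.

\bibitem{TA} J.~Timmermans and S.~A. Alvarez, \emph{Optimal ridge regularization revisited}, arXiv:2605.28679.

\bibitem{Topkis} D.~M. Topkis, \emph{Minimizing a submodular function on a lattice}, Oper. Res., 26 (1978), pp.~305--321.

\bibitem{Vogel} C.~R. Vogel, \emph{Computational Methods for Inverse Problems}, SIAM, Philadelphia, 2002.
\end{thebibliography}

\end{document}
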